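\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,hyperref}

\floatstyle{ruled}
\newfloat{model}{tbhp}{mdl}
\floatname{model}{Model}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\alo}{a_{\mathrm{lo}}}
\newcommand{\aup}{a_{\mathrm{up}}}
\newcommand{\amax}{a_{\max}}
\newcommand{\vlo}{v_{\mathrm{lo}}}
\newcommand{\vup}{v_{\mathrm{up}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\NMAC}{\mathrm{NMAC}}
\newcommand{\dGL}{\textsf{dGL}}
\newcommand{\Cex}{C^{\mathrm{exact}(\eps)}}
\newcommand{\Cold}{C^{\mathrm{safeable}(\eps)}_{\mathrm{impl}}}
\newcommand{\prg}[1]{\mathsf{#1}}

\title{Exact Safe and Safeable Regions for\\ Airborne Collision Avoidance Games in ACAS~X}
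\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A safety condition for aircraft collision avoidance is most informative when it accepts every safe advisory and no other. Cleaveland, Mitsch, and Platzer modeled the collision avoidance system ACAS~X as a hybrid game. They verified a sufficient condition for an advisory to be \emph{safeable}, meaning that later advisories can keep the encounter safe, against an intruder that accelerates vertically but closes at a constant horizontal rate.

This article gives necessary and sufficient conditions against an intruder that maneuvers vertically and horizontally at once, with horizontal velocity in any convex set of the plane. As in their models, horizontal velocities may jump, vertical accelerations are bounded, and climb rates have no fixed cap. We solve three games. First, an ownship that reacts without delay and has the larger vertical acceleration can avoid collision exactly when a constant horizontal and vertical maneuver does. Second, if the ownship maneuvers only vertically, constant commands suffice for all acceleration bounds and for a delay of any number of control periods. Third, without delay and under the earlier acceleration assumptions, one formula of real arithmetic describes exactly the advisories that are safeable for all compliant flights. This region contains the previously verified one, and the inclusion is strict even at a constant closure rate.
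\end{abstract}

\section{Introduction}\label{sec:intro}

An onboard collision avoidance system acts when little time is left and the intentions of the other pilot are unknown. It can fail by permitting a maneuver that ends in a collision. It can also fail by ruling out a mild maneuver that would have been safe, since needless alerts disrupt the flight and cost the pilot's trust. A proof that some condition implies safety addresses the first failure. The second calls for the converse.

Cleaveland, Mitsch, and Platzer~\cite{games} study encounters as games between an \emph{ownship} and an \emph{intruder}. Their final theorem~\cite[Section~9]{games} gives a sufficient condition for safety under repeated advisories when the intruder accelerates vertically, is less maneuverable than the ownship, and approaches at a constant horizontal rate. They leave two extensions for future work: horizontal intruder maneuvers in this model, and horizontal ownship maneuvers. This article carries out both, for aircraft that choose their horizontal velocities directly, and replaces the sufficient condition by an equivalence.

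\subsection{ACAS~X and Safeable Advisories}

The Next-Generation Airborne Collision Avoidance System ACAS~X advises the pilot on her climb rate. Its purpose is to prevent a Near Mid-Air Collision (NMAC), in which the aircraft are at most $r_p=500$\,ft apart horizontally and at most $h_p=100$\,ft apart vertically. Advisories are revised as the encounter develops, so an early one need not resolve the conflict by itself. Jeannin et al.~\cite{acasx} therefore call an advisory \emph{safeable} if safety can still be ensured by the advisories that follow it.

The safeable regions of~\cite{acasx,games} check two follow-ups: a strengthening from the lowest compliant trajectory and a reversal from the highest. When both checks fail, these regions give no verdict. The system might still succeed by choosing the follow-up later, or by reversing several times in response to the intruder.

\subsection{Exact Regions and Hybrid Games}

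We call a region \emph{exact} if the ownship has a winning strategy inside it and its opponent has one outside it. In all our games the intruder changes its vertical acceleration within $[-c,c]$ and its horizontal velocity within a convex set, both as often as it likes. The ownship's vertical acceleration is bounded by $\amax$, and climb rates have no fixed cap. We prove the following.
\begin{itemize}
\item Suppose $\amax>c$ and the ownship reacts without delay. For any set of available horizontal velocities, it wins if and only if it wins by holding one of them together with the acceleration $\amax$ or $-\amax$ (Theorem~\ref{thm:infinite}).
\item Suppose the ownship keeps its horizontal velocity. Then it wins if and only if one of the constant commands $\pm\amax$ wins. This holds also for $c\ge\amax$, and when commands are delayed by any whole number of control periods (Theorem~\ref{thm:delay}).
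\item Without delay and under the acceleration assumptions of~\cite{games}, an advisory is safeable for all compliant flights if and only if it satisfies the formula $\Cex$ of Definition~\ref{def:exact}. Any sequence of such advisories avoids NMAC and can be continued (Theorem~\ref{thm:safeable}). The formula accepts every advisory accepted in~\cite{games}, and others besides (Proposition~\ref{prop:compare}).
\end{itemize}

The difficulty lies in necessity. A climb may fail only if the intruder arrives early, and a descent only if it arrives late. The intruder cannot do both, and its motion gradually reveals its choice. We construct a strategy that keeps both threats alive until the collision. Two examples show that such a strategy need not exist once our assumptions are changed. The games are written in differential game logic \dGL~\cite{dgl}. Unlike the proofs in~\cite{games}, ours are ordinary mathematical proofs and have not been checked in a theorem prover.

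Section~\ref{sec:overview} introduces the elements shared by the models. Sections~\ref{sec:infinite} and~\ref{sec:delay} solve the infinite-time games without and with delay, and Section~\ref{sec:safeable} characterizes safeability. Section~\ref{sec:discussion} contains the two examples, and Section~\ref{sec:related} discusses related work.

\section{Overview of the Modeling Approach}\label{sec:overview}

\subsection{Dynamics}

Let $r\in\mathbb{R}^2$ and $h\in\mathbb{R}$ be the horizontal position and the altitude of the intruder relative to the ownship. Thus $-h$ is the height of the ownship above the intruder, and we write $v$ for its rate of change. With a clock $t$, the dynamics and the unsafe set are
\begin{align*}
\prg{motion}&\equiv r'=u_i-u_o,\ h'=-v,\ v'=a_o-a_i,\ t'=1,\\
\NMAC&\equiv \|r\|\le r_p\land |h|\le h_p .
\end{align*}
The ownship controls satisfy $u_o\in U_o$ and $|a_o|\le\amax$. The intruder controls satisfy $u_i\in U_i$ and $|a_i|\le c$. The control period is $\eps$. Throughout the article we assume
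\begin{equation}\label{eq:standing}
r_p\ge0,\quad h_p>0,\quad \amax>0,\quad c\ge0,\quad \eps>0,\qquad
\emptyset\ne U_o,U_i\subseteq\mathbb{R}^2,\quad U_i\text{ convex}.
\end{equation}
When a model or region is read as a logical formula, $U_o$ and $U_i$ are taken to be semialgebraic. The strategies do not need this.

A constant closure rate $r_v$ is the case in which $r$ lies on the first axis, $U_o=\{0\}$, and $U_i=\{(-r_v,0)\}$. A segment $U_i$ gives a variable closure rate, as in~\cite[Section~5]{games}. A large enough disc lets the intruder turn around and give chase.

\subsection{Advisories}

An advisory is a tuple $(u_o,w,\vlo,\vup)$ with $u_o\in U_o$, a \emph{sense} $w=\pm1$, and target rates satisfying $w\vlo\le w\vup$. As in~\cite{games}, the targets refer to the relative rate $v$. The horizontal component $u_o$ is void if $U_o$ is a single point. If the advisory is issued at rate $v_0$, a flight \emph{complies} with it as long as $\ell(s)\le wv(s)\le m(s)$, where $s$ is the elapsed time and
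\begin{equation}\label{eq:corridor}
\ell(s)=\min(wv_0+\alo s,\;w\vlo),\qquad
m(s)=\min\bigl(wv_0+\aup s,\;\max(wv_0,w\vup)\bigr).
\end{equation}
These are the rates, in direction $w$, of the lower and upper nominal trajectories of~\cite{acasx,games}, whose accelerations are $\alo$ and $\aup$.

\subsection{Model Overview}

Each model has the form $[\mathcal G]\neg\NMAC$, which says that the ownship has a strategy to avoid NMAC in the game $\mathcal G$. The ownship resolves the choices under the operator $({}^d)$. Its opponent resolves all others: assignments $x:=*$, the duration of each differential equation within its domain constraint (written after $\&$), and the finite number of rounds of each loop $({}^*)$. A player who fails a test $?P$ loses. Since the opponent can stop the game at any moment, the ownship must avoid NMAC at all times. We abbreviate
\[
\prg{intruder}\equiv u_i:=*;\ a_i:=*;\ ?(u_i\in U_i\land|a_i|\le c).
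\]
Table~\ref{tab:overview} relates our models to the earlier ones.

\begin{table}[htb]
\centering\small
\caption{Models and results (V: vertical maneuvers, H: horizontal maneuvers)}\label{tab:overview}
\begin{tabular}{lccccl}
\toprule
Model & Intruder & Ownship & Accelerations & Delay & Region\\
\midrule
\cite[Section 5]{games} & H & V & $c=0$ & no & safe, sufficient\\
\cite[Section 9]{games} & V & V & $\amax\ge\alo+c$ & no & safeable, sufficient\\
\midrule
Model~\ref{model:infinite} & V and H & V and H & $\amax>c$ & no & safe, exact\\
Model~\ref{model:delay} & V and H & V & arbitrary & yes & safe, exact\\
Model~\ref{model:safeable} & V and H & V and H & $\amax\ge\alo+c$ & no & safeable, exact\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Conflict Windows}

Horizontal motion enters all our regions through the times at which horizontal separation can be lost.

\begin{definition}[Conflict window]
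For a position $r$ and an ownship velocity $u$, let
\[
W(r,u)=\{t\ge0:\ \|r+t(u_i-u)\|\le r_p\text{ for some }u_i\in U_i\}.
\]
Such a $u_i$ is called a \emph{witness} for $t$.
\end{definition}

\begin{lemma}\label{lem:window}
\begin{enumerate}
\item[(a)] $W(r,u)$ is an interval, possibly empty or unbounded.
\item[(b)] If the ownship holds $u$, the possible positions at time $t$ form the set $r+t(U_i-u)$. In particular, $\|r(t)\|\le r_p$ implies $t\in W(r,u)$.
\item[(c)] If $\|p\|\le r_p$ and $0\le\mu\le1$, then $\mu W(r,u)\subseteq W(\mu r+(1-\mu)p,\,u)$ for every $u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $t_0<t_1$ have witnesses $u_0,u_1$, and let $t=(1-\theta)t_0+\theta t_1$ with $0<\theta<1$. Then $\bar u=((1-\theta)t_0u_0+\theta t_1u_1)/t$ lies in $U_i$. It is a witness for $t$, because $r+t(\bar u-u)$ is a convex combination of $r+t_0(u_0-u)$ and $r+t_1(u_1-u)$.

(b) The time average of the intruder's velocity lies in $U_i$, and the intruder can hold any element of $U_i$.

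(c) A witness $u_i$ for $t$ is also one for $\mu t$ at the new position, since
\[
\mu r+(1-\mu)p+\mu t(u_i-u)=\mu\bigl(r+t(u_i-u)\bigr)+(1-\mu)p .\qedhere
\]
\end{proof}

Part~(c) describes straight relative flight toward $p$. If $p$ would be reached at time $t^*$, then $\mu r+(1-\mu)p$ is the position at time $(1-\mu)t^*$.

\section{Infinite-Time Safety for Two Maneuvering Aircraft}\label{sec:infinite}

We begin with the game in which both aircraft maneuver in both directions and the pilot picks her controls strategically. Its lemmas are reused in the two later games.

\subsection{Model}

\begin{model}[H]
\caption{Infinite-time safety for two maneuvering aircraft}\label{model:infinite}
\[
\begin{array}{r|rl}
\text{init}&1&\amax>c\ \to\\
\text{region}&2&\Bigl(E_{\amax-c}(r,h,v)\ \leftrightarrow\\
\text{ownship}&3&\quad\bigl[\bigl(\,(u_o:=*;\ a_o:=*;\ ?(u_o\in U_o\land|a_o|\le\amax))^d;\ t:=0;\\
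\text{motion}&4&\qquad(\prg{intruder};\ \{\prg{motion}\ \&\ t\le\eps\})^*\\
\neg\text{NMAC}&5&\quad\bigr)^*\bigr]\neg\NMAC\Bigr)
\end{array}
\]
\end{model}

On line~3 the ownship sees the state and chooses its controls, at least once every $\eps$ seconds. On line~4 the intruder may change its own controls many times before the ownship can respond. Line~2 asserts an equivalence with the region defined next.

\subsection{Implicit Formulation of the Safe Region}

Suppose the ownship can guarantee a relative acceleration $b>0$ in the sense $w$. Its separation in that sense at time $t$ is then at least
\[
F_w(t)=w(vt-h)+\tfrac b2t^2 .
\]
We call $t\ge0$ a \emph{threat time} for $w$ if $F_w(t)\le h_p$, and use the subscripts $\pm$ for $w=\pm1$.

\begin{definition}[Exact infinite-time region]\label{def:E}
\[
E_b(r,h,v)\equiv\exists u\in U_o\ \exists w\in\{-1,1\}\ \forall t\in W(r,u)\ \ \bigl(w(vt-h)+\tfrac b2t^2>h_p\bigr).
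\]
\end{definition}

For example, consider a head-on encounter at range $\|r\|>r_p$ in which the intruder alone controls the closure rate, within $[\rho_1,\rho_2]$ for some $\rho_1>0$. The window is $[t_1,t_2]$ with $t_1=(\|r\|-r_p)/\rho_2$ and $t_2=(\|r\|+r_p)/\rho_1$. Minimizing $F_w$ over it gives the explicit form
\[
E_b\ \leftrightarrow\ \bigvee_{w=\pm1}F_w\bigl(\min(t_2,\max(t_1,-wv/b))\bigr)>h_p .
\]

\begin{theorem}[Two maneuvering aircraft: exactness of the safe region]\label{thm:infinite}
Under~\eqref{eq:standing}, Model~\ref{model:infinite} is valid. In other words, if $\amax>c$, the ownship can avoid NMAC forever from every state in $E_{\amax-c}$, and the intruder can force an NMAC from every other state.
\end{theorem}

\subsection{Winning Strategies}

Outside the region, the intruder will pick a time $t^*$ at which the current vertical accelerations lead to a loss of vertical separation, and fly straight so as to arrive then. By Lemma~\ref{lem:window}(c), a time $t$ in a window turns into the time $\mu t$ in the new window. The next lemma chooses $t^*$ so that threat times survive the same contraction. We state it for a general height $y$, rate $\nu$, and threshold $H$, for use in Section~\ref{sec:delay}.

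\begin{lemma}[Aiming]\label{lem:aim}
Let $b,H>0$, $y,\nu\in\mathbb{R}$, and $|\alpha|\le b$. Put
\[
z(t)=y+\nu t+\tfrac\alpha2t^2,\qquad
F^s_w(\tau)=w\bigl(z(s)+z'(s)\tau\bigr)+\tfrac b2\tau^2,\qquad F_w=F_w^0 .
\]
Let $t_+,t_-\ge0$ satisfy $F_w(t_w)\le H$ for both $w$. Call $t^*\ge0$ an \emph{aim time} for $(t_+,t_-)$ if
\[
|z(t^*)|\le H\qquad\text{and}\qquad F_w^{(1-\mu)t^*}(\mu t_w)\le H\quad\text{for both $w$ and all }\mu\in[0,1].
\]
\begin{enumerate}
\item[(a)] Every $t^*\ge0$ with $F_+(t^*)\le H$ and $F_-(t^*)\le H$ is an aim time.
\item[(b)] The closed interval with endpoints $t_+$ and $t_-$ contains an aim time.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $w$, $\mu$, and $t^*\ge0$. Write $t=t_w$, $\beta=b-w\alpha\ge0$, and $\Phi=F_w^{(1-\mu)t^*}(\mu t)$. We have $F_w^s(\tau)=wz(s+\tau)+\frac\beta2\tau^2$, and in particular $wz\le F_w$. Since $z$ is quadratic,
\begin{align}
\Phi&=wz\bigl((1-\mu)t^*+\mu t\bigr)+\tfrac\beta2\mu^2t^2\label{eq:phi1}\\
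&=(1-\mu)\,wz(t^*)+\mu F_w(t)-\tfrac12\mu(1-\mu)\bigl(w\alpha(t-t^*)^2+\beta t^2\bigr).\label{eq:phi2}
\end{align}
Each of the following three conditions implies $\Phi\le H$.

\emph{(i) $F_w(t^*)\le H$.} Then $wz(t^*)\le H-\frac\beta2(t^*)^2$. As $t,t^*\ge0$, we have $(t^*)^2+\mu t^2\ge\mu(t-t^*)^2$. Hence~\eqref{eq:phi2} gives
\[
\Phi\le H-\tfrac{1-\mu}2\Bigl(\beta\bigl((t^*)^2+\mu t^2\bigr)+\mu w\alpha(t-t^*)^2\Bigr)
\le H-\tfrac{\mu(1-\mu)}2\,b\,(t-t^*)^2\le H .
\]

\emph{(ii) $w\alpha\ge0$ and $wz(t^*)\le H$.} The term subtracted in~\eqref{eq:phi2} is then nonnegative, and the rest is at most $H$.

\emph{(iii) $wz(t^*)=-H$, and $wz\le-H$ between $t$ and $t^*$.} The function $\varphi(\theta)=-H-wz((1-\theta)t^*+\theta t)$ has the form $\gamma_1\theta+\gamma_2\theta^2$ and is nonnegative on $[0,1]$. Thus $\gamma_1\ge0$, and so $\varphi(\mu)\ge\mu^2\varphi(1)$. Now~\eqref{eq:phi1} gives
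\[
\Phi\le-H+\mu^2\bigl(\tfrac\beta2t^2-\varphi(1)\bigr)=-H+\mu^2\bigl(H+F_w(t)\bigr)\le-H+2\mu^2H\le H .
\]

For (a), apply (i) to both senses. The bound $|z(t^*)|\le H$ follows from $wz\le F_w$.

For (b), negating $(y,\nu,\alpha)$ exchanges the two senses, so we may assume $\alpha\le0$. From $wz\le F_w$ we get $z(t_+)\le H$ and $z(t_-)\ge-H$. If $z(t_+)\ge-H$, take $t^*=t_+$, so that (i) holds for $w=1$. Otherwise let $t^*$ be the first point with $z(t^*)=-H$ on the way from $t_+$ to $t_-$, so that (iii) holds for $w=1$. In both cases $|z(t^*)|\le H$, and (ii) holds for $w=-1$.
\end{proof}

The intruder must also make progress, so its invariant carries a deadline. For $b>0$, let $K_b(T)$ be the set of states in which, for every $u\in U_o$ and both senses $w$, the set $W(r,u)\cap[0,T]$ contains a threat time for $w$. This set is empty for $T<0$. The threat times of a state are bounded because $b>0$. Therefore
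\begin{equation}\label{eq:deadline}
\text{every state outside $E_b$ lies in $K_b(T)$ for some finite $T$.}
\end{equation}

\begin{lemma}[Pursuit]\label{lem:pursuit}
Let $b>0$, $(r,h,v)\in K_b(T)$, $u_o\in U_o$, and $|\alpha|\le b$. There are $t^*\in[0,T]$ and $u_i\in U_i$ such that the flight with constant $u_o$, $u_i$, and $v'=\alpha$ has an NMAC at time $t^*$ and lies in $K_b(T-s)$ at every time $s\in[0,t^*]$.
\end{lemma}

\begin{proof}
We use Lemma~\ref{lem:aim} with $(y,\nu,H)=(-h,v,h_p)$. Let $B_w$ be the set of threat times for $w$ in $[0,T]$. It is a compact interval because $F_w$ is convex. Every window $W(r,u)$ with $u\in U_o$ is an interval that meets both $B_+$ and $B_-$. We claim that there is one time $t^*\in W(r,u_o)\cap[0,T]$ that, for every $u\in U_o$, is an aim time for some pair $t_w\in W(r,u)\cap B_w$.

\emph{First case: $B_+\cap B_-\ne\emptyset$.} Three pairwise intersecting intervals have a common point. So each window $W(r,u)$ contains some $t_u\in B_+\cap B_-$. Take $t^*=t_{u_o}$. By Lemma~\ref{lem:aim}(a), it is an aim time for every pair $(t_u,t_u)$.

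\emph{Second case: $B_+\cap B_-=\emptyset$.} Let $t_+\in B_+$ and $t_-\in B_-$ be the endpoints that face each other. Every window contains the closed interval between them, and Lemma~\ref{lem:aim}(b) supplies an aim time $t^*$ in it. This proves the claim.

Let $u_i$ be a witness for $t^*\in W(r,u_o)$. At time $t^*$ the position $p=r+t^*(u_i-u_o)$ satisfies $\|p\|\le r_p$, and $|h(t^*)|=|z(t^*)|\le h_p$. This is an NMAC. Now consider a time $s=(1-\mu)t^*$ and any $u\in U_o$, with its pair $(t_+,t_-)$. By Lemma~\ref{lem:window}(c), $\mu t_w\in W(r(s),u)$. Since $t^*$ is an aim time, $\mu t_w$ is a threat time for $w$ in the state at time $s$. Finally, $\mu t_w\le\mu T\le T-s$, because $s\le(1-\mu)T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:infinite}]
Let $b=\amax-c$. If $E_b$ holds by virtue of $(u,w)$, the winning strategy of the ownship is
\[
u_o=u,\qquad a_o=w\amax\qquad\text{in every round.}
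\]
Then $wv'\ge b$ throughout, so $-wh(t)\ge F_w(t)$ after total time $t$. Whenever $\|r(t)\|\le r_p$, Lemma~\ref{lem:window}(b) gives $t\in W(r,u)$, and hence $|h(t)|\ge F_w(t)>h_p$.

If $E_b$ fails, the state lies in some $K_b(T)$ by~\eqref{eq:deadline}. The intruder answers the ownship's choice $(u_o,a_o)$ with
\[
a_i=\frac{c}{\amax}\,a_o,\qquad\text{so that}\qquad \alpha=a_o-a_i=\frac{b}{\amax}\,a_o\in[-b,b],
\]
and with the velocity $u_i$ of Lemma~\ref{lem:pursuit}. If $t^*\le\eps$, it ends the game at time $t^*$ in an NMAC. Otherwise it flies for time $\eps$ and starts the next round in $K_b(T-\eps)$. It wins within $\lfloor T/\eps\rfloor+1$ rounds.
\end{proof}

\section{Infinite-Time Safety with Pilot Delay and Arbitrary Acceleration Bounds}\label{sec:delay}

The advisories of ACAS~X considered in~\cite{games} are purely vertical. In this section we therefore let $U_o=\{u_o\}$ and write $W(r)=W(r,u_o)$. In return we drop the assumption $\amax>c$ and let the pilot react late.

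\subsection{Model}

Fix an integer $n\ge0$ and the delay $\delta=n\eps$. Commands wait in a queue $q_0,\dots,q_{n-1}$. On line~3 of Model~\ref{model:delay} the ownship issues a new command $q_n$, and on line~4 the oldest command takes effect. The test $?t=\eps$ makes every completed round last exactly one period. For $n=0$ there is no delay.

\begin{model}[H]
\caption{Infinite-time safety with pilot delay}\label{model:delay}
\[
\begin{array}{r|rl}
\text{init}&1&t=\eps\land\bigwedge_{j<n}|q_j|\le\amax\ \to\\
\text{region}&2&\Bigl(E^{\mathrm{delay}}(r,h,v,q)\ \leftrightarrow\\
\text{ownship}&3&\quad\bigl[\bigl(\,?t=\eps;\ t:=0;\ (q_n:=*;\ ?|q_n|\le\amax)^d;\\
\text{delay}&4&\qquad a_o:=q_0;\ q_0:=q_1;\ \dots;\ q_{n-1}:=q_n;\\
\text{motion}&5&\qquad(\prg{intruder};\ \{\prg{motion}\ \&\ t\le\eps\})^*\\
\neg\text{NMAC}&6&\quad\bigr)^*\bigr]\neg\NMAC\Bigr)
\end{array}
\]
\end{model}

\subsection{Implicit Formulation of the Safe Region}

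At every instant, the ownship's acceleration over the next $\delta$ seconds is already decided. Denote it by $q(\theta)$ for $0\le\theta<\delta$. Initially $q(\theta)=q_j$ on $[j\eps,(j+1)\eps)$. With $x_+=\max(x,0)$, put
\[
f(t)=-h+vt+\int_0^{\min(t,\delta)}(t-\theta)\,q(\theta)\,d\theta,
\qquad
g(t)=\tfrac{\amax}2(t-\delta)_+^2-\tfrac c2t^2 .
\]
Here $f$ is the height of the ownship above the intruder if only the pending commands act. The function $g$ is the separation that future commands can add, less what the intruder can take away.

\begin{definition}[Exact region with delay]
\[
E^{\mathrm{delay}}(r,h,v,q)\equiv\exists w\in\{-1,1\}\ \forall t\in W(r)\ \ \bigl(wf(t)+g(t)>h_p\bigr).
\]
\end{definition}

\begin{theorem}[Pilot delay: exactness of the safe region]\label{thm:delay}
Assume~\eqref{eq:standing} and $U_o=\{u_o\}$. Then Model~\ref{model:delay} is valid for every $n\ge0$, with no relation required between $\amax$ and $c$.
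\end{theorem}

\begin{proof}
If the region holds with sense $w$, the ownship always commands $q_n=w\amax$. Integrating twice gives $-wh(t)\ge wf(t)+g(t)$, and Lemma~\ref{lem:window}(b) excludes an NMAC.

For the converse we record two facts. The first is the shape of $g$, whose derivative is $\amax(t-\delta)_+-ct$. If $\amax\le c$, then $g$ is nonincreasing. Otherwise put $b=\amax-c$ and $d=\amax\delta/b\ge\delta$. Then $g$ is nonincreasing on $[0,d]$, and
\begin{equation}\label{eq:gshape}
g(d+\tau)=g(d)+\tfrac b2\tau^2\quad(\tau\ge0),\qquad g(d)\le g(0)=0 .
\end{equation}
In both cases
\begin{equation}\label{eq:quasi}
g(\tau)\le\max(0,g(t))\qquad\text{for }0\le\tau\le t .
\end{equation}

The second fact is how $f$ evolves. Suppose that $s$ seconds pass within one round, that the command of this round is $\kappa$, and that the intruder holds $a_i$. The prediction $f^s$ of the new state accounts in addition for $\kappa$ on $[\delta,\delta+s)$ and for $a_i$ on $[0,s)$. Hence, for $\tau\ge0$,
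\begin{equation}\label{eq:evolve}
f^s(\tau)=f(s+\tau)+\kappa D_o-a_iD_i,\qquad g(s+\tau)-g(\tau)=\amax D_o-cD_i,
\end{equation}
where $D_o=\frac12\bigl((s+\tau-\delta)_+^2-(\tau-\delta)_+^2\bigr)\ge0$ and $D_i=\frac12\bigl((s+\tau)^2-\tau^2\bigr)\ge0$.

In this proof, a threat time for $w$ is a time $t$ with $wf(t)+g(t)\le h_p$. If the region fails, then for some $T$ the set $W(r)\cap[0,T]$ contains a threat time for each sense. Once the command $\kappa$ is issued, the intruder distinguishes two cases.

\emph{First case: some $t^*\in W(r)$ is a threat time for both senses.} This means $|f(t^*)|+g(t^*)\le h_p$. The intruder holds a witness for $t^*$ as its velocity. Let $s$ be the smaller of $t^*$ and the time left in the round, and let $\tau=t^*-s$. It picks $a_i\in[-c,c]$ to minimize $|f^s(\tau)|$. By~\eqref{eq:evolve},
\begin{align*}
|f^s(\tau)|&=\max\bigl(0,\,|f(t^*)+\kappa D_o|-cD_i\bigr)\\
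&\le\max\bigl(0,\,h_p-g(t^*)+\amax D_o-cD_i\bigr)=\max\bigl(0,\,h_p-g(\tau)\bigr).
\end{align*}
By~\eqref{eq:quasi} we have $g(\tau)\le h_p$, so $|f^s(\tau)|+g(\tau)\le h_p$. The first case thus persists with $\tau$ in place of $t^*$. After finitely many rounds $\tau=0$, where $\|r\|\le r_p$ and $|h|\le h_p$. This strategy can also be started in the middle of a round.

\emph{Second case: there is no such time.} Take a closed interval in $W(r)\cap[0,T]$ that contains threat times for both senses. In it, the threat times for the two senses form disjoint compact sets. Let $t_+,t_-$ be a closest pair. Strictly between them, both $f+g$ and $-f+g$ exceed $h_p$, so $g>h_p$ there. By continuity $g(t_\pm)\ge h_p>0$. The shape of $g$ now forces $\amax>c$ and $t_\pm>d$.

The function $f$ is affine on $[d,\infty)$, say $f(d+\tau)=y+\nu\tau$. The intruder plays $a_i=c\kappa/\amax$. Use the notation of Lemma~\ref{lem:aim} with $H=h_p-g(d)>0$ and $\alpha=b\kappa/\amax$. For $\tau\ge0$, equations~\eqref{eq:gshape} and~\eqref{eq:evolve} give
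\[
f^s(d+\tau)=y+\nu(s+\tau)+\tfrac\alpha2\bigl((s+\tau)^2-\tau^2\bigr)=z(s)+z'(s)\tau .
\]
So $d+\tau$ is a threat time for $w$ after $s$ seconds if and only if $F_w^s(\tau)\le H$. Lemma~\ref{lem:aim}(b), applied to $\tau_w=t_w-d>0$, yields an aim time $\tau^*>0$ between $\tau_+$ and $\tau_-$. Then $t^*=d+\tau^*$ lies in $W(r)\cap[0,T]$. The intruder holds a witness for $t^*$ for the time $s=\min(\eps,\tau^*)$. Put
\[
\mu=1-s/\tau^*,\qquad\lambda=1-s/t^*,\qquad\text{so that }0\le\mu\le\lambda\le1 .
\]
Since $\tau^*$ is an aim time, the new state has the threat times
\[
t_w'=d+\mu\tau_w=\lambda t^*+\mu(t_w-t^*).
\]
Each $t_w'$ lies between $\lambda t^*$ and $\lambda t_w$. By Lemma~\ref{lem:window}(c) these two times are in the new window, and they are at most $\lambda T\le T-s$. By Lemma~\ref{lem:window}(a) the same holds for $t_w'$.

If $s=\tau^*$, then $t_+'=t_-'=d$ and the first case takes over. Otherwise the round ends with threat times for both senses in the window and with deadline $T-\eps$. This can happen only finitely often, so the first case is eventually reached.
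\end{proof}

\section{Safeability for Two Maneuvering Aircraft}\label{sec:safeable}

We return to an arbitrary set $U_o$ and to immediate reactions, and determine which advisories may be issued. We assume the acceleration bounds of~\cite[Section~9]{games}:
\begin{equation}\label{eq:init}
\alo>0,\qquad\aup>\alo+2c,\qquad\amax\ge\alo+c .
\end{equation}

\subsection{Model}

\begin{model}[H]
\caption{Safeability for two maneuvering aircraft}\label{model:safeable}
\[
\begin{array}{r|rl}
\text{advisory}&1&\prg{adv}\equiv(w:=1\cup w:=-1);\ u_o:=*;\ \vlo:=*;\ \vup:=*;\\
&2&\qquad\quad ?(u_o\in U_o\land w\vlo\le w\vup)\\
\text{flight}&3&\prg{fly}\equiv t:=0;\ v_0:=v;\ \bigl(a_o:=*;\ ?|a_o|\le\amax;\ \prg{intruder};\\
&4&\qquad\quad\{\prg{motion}\ \&\ t\le\eps\land\ell(t)\le wv\le m(t)\}\bigr)^*\\
\text{follow-up}&5&\prg{later}\equiv(?t=\eps;\ \prg{adv}^d;\ \prg{fly})^*\\
\neg\text{NMAC}&6&\prg{Safeable}\equiv[\prg{fly};\ \prg{later}]\neg\NMAC
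\end{array}
\]
\end{model}

Line~6 expresses safeability directly. The current advisory is flown for one period. After that, the system issues a new advisory in every period, with full knowledge of the state and any number of reversals.

In~\cite{games}, as in Model~\ref{model:infinite}, the ownship player picks $a_o$. Here we want a verdict on the advisory itself, so line~3 gives $a_o$ to the opponent and line~4 requires compliance. The guarantee then covers every compliant flight, and it says nothing about flights that do not comply.

\subsection{Implicit Formulation of the Safeable Region}

We first describe the states that compliant flights reach from $(r,h,v)$. Let $A=\amax+c$, and take $v_0=v$ in~\eqref{eq:corridor}. For a time $t$ and a final rate $v_1$, the lowest and highest rate profiles are
\begin{align*}
\underline p(s)&=\max\bigl(\ell(s),\ wv-As,\ wv_1-A(t-s)\bigr),\\
\overline p(s)&=\min\bigl(m(s),\ wv+As,\ wv_1+A(t-s)\bigr).
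\end{align*}

\begin{definition}[Exact safeable region]\label{def:exact}
For a state $(r,h,v)$ and an advisory $(u_o,w,\vlo,\vup)$, let
\begin{align*}
R(t,r_1,h_1,v_1)\equiv{}& r_1\in r+t(U_i-u_o)\ \land\ |v_1-v|\le At\ \land\ \ell(t)\le wv_1\le m(t)\\
&\land\ \int_0^t\underline p(s)\,ds\le w(h-h_1)\le\int_0^t\overline p(s)\,ds,\\[1ex]
\Cex\equiv{}&\forall t\,\forall r_1\,\forall h_1\,\forall v_1\ \Bigl(0\le t\le\eps\land R(t,r_1,h_1,v_1)\ \to\\
&\qquad\bigl(\|r_1\|>r_p\lor|h_1|>h_p\bigr)\land\bigl(t=\eps\to E_{\alo}(r_1,h_1,v_1)\bigr)\Bigr).
\end{align*}
\end{definition}

The integrands are piecewise linear with a bounded number of pieces, so the integrals are semialgebraic functions of the parameters. For semialgebraic $U_o$ and $U_i$, the region is therefore a first-order formula of real arithmetic, like the implicit regions of~\cite{games}, and it is decidable~\cite{tarski}.

\begin{lemma}\label{lem:reach}
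For $0\le t\le\eps$, the program $\prg{fly}$ can end in $(r_1,h_1,v_1)$ at time $t$ if and only if $R(t,r_1,h_1,v_1)$ holds.
\end{lemma}

\begin{proof}
Horizontal and vertical controls are independent, and Lemma~\ref{lem:window}(b) settles the horizontal part. Every relative acceleration $\alpha\in[-A,A]$ is realized by $a_o=\amax\alpha/A$ and $a_i=-c\alpha/A$. So the possible profiles $s\mapsto wv(s)$ are exactly the piecewise linear $A$-Lipschitz functions that start at $wv$ and stay between $\ell$ and $m$. A profile that ends at $wv_1$ lies between $\underline p$ and $\overline p$, and its integral is $w(h-h_1)$. This shows that $R$ is necessary.

Conversely, assume $R$. Put $\bar\ell(s)=\max(\ell(s),wv-As)$ and $\bar m(s)=\min(m(s),wv+As)$. Both functions are $A$-Lipschitz and start at $wv$. They satisfy $\bar\ell\le\bar m$, since $\alo\le\min(\aup,A)$, $w\vlo\le w\vup$, and $m\ge wv$. By $R$ we have $\bar\ell(t)\le wv_1\le\bar m(t)$. The Lipschitz bounds then give
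\[
wv_1-A(t-s)\le\bar m(s),\qquad wv_1+A(t-s)\ge\bar\ell(s)\qquad(0\le s\le t).
\]
Hence $\underline p$ and $\overline p$ lie between $\bar\ell$ and $\bar m$, and both are possible profiles ending at $wv_1$. So are their convex combinations, which attain every intermediate value of the integral.
\end{proof}

\begin{theorem}[Two maneuvering aircraft: exactness of the safeable region]\label{thm:safeable}
Assume~\eqref{eq:standing} and~\eqref{eq:init}. The following hold in Model~\ref{model:safeable}.
\begin{enumerate}
\item[(a)] For every state and every advisory, $\Cex\leftrightarrow\prg{Safeable}$.
\item[(b)] A state admits an advisory satisfying $\Cex$ if and only if it lies in $E_{\alo}$.
\item[(c)] From such a state, any sequence of advisories satisfying $\Cex$ avoids NMAC on all compliant flights, and a further such advisory exists after every period:
\[
E_{\alo}\land t=\eps\ \to\
\bigl[(?t=\eps;\,\prg{adv};\,?\Cex;\,\prg{fly})^*\bigr]\bigl(\neg\NMAC\land(t=\eps\to\langle\prg{adv}\rangle\Cex)\bigr).
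\]
\end{enumerate}
\end{theorem}

\begin{proof}
The main step is to show
\begin{equation}\label{eq:later}
t=\eps\ \to\ \bigl([\prg{later}]\neg\NMAC\leftrightarrow E_{\alo}\bigr).
\end{equation}

Suppose $E_{\alo}$ holds by virtue of $(u,w)$, and form $F_w$ with $b=\alo$. Choose $s_0\ge0$ with $F_w(s_0)>h_p$ and $F_w'(s_0)\ge0$. The winning strategy of the system is to issue, in every period, the same velocity $u$, sense $w$, and lower target given by
\[
w\vlo=F_w'(s_0),
\]
with any admissible $\vup$. By induction over the periods, compliance gives $wv(s)\ge\min(F_w'(s),F_w'(s_0))$ after total time $s$. Thus $-wh(s)\ge F_w(s)$ for $s\le s_0$, and $-wh(s)\ge F_w(s_0)>h_p$ afterwards. By Lemma~\ref{lem:window}(b) there is no NMAC.

Suppose $E_{\alo}$ fails, so that the state lies in some $K_{\alo}(T)$. Whatever the advisory, the opponent flies with $a_i=0$ and
\[
a_o=\begin{cases}w\alo&\text{while }wv<w\vlo,\\0&\text{for the rest of the period.}\end{cases}
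\]
This complies. Indeed, $wv(s)=\ell(s)$ if $wv_0<w\vlo$, and otherwise $wv(s)=wv_0\in[\ell(s),m(s)]$. The period splits into at most two pieces, each with a constant relative acceleration in $[-\alo,\alo]$. At the start of each piece, the opponent takes $u_i$ from Lemma~\ref{lem:pursuit} with $b=\alo$. Either an NMAC occurs during the piece, or the deadline drops by its duration. An NMAC therefore occurs within $\lfloor T/\eps\rfloor+1$ periods. This proves~\eqref{eq:later}.

If $t<\eps$, the opponent cannot pass the test in $\prg{later}$, so $[\prg{later}]\neg\NMAC$ is equivalent to $\neg\NMAC$. Moreover $E_{\alo}$ implies $\neg\NMAC$, as one sees by taking time $0$ in Definition~\ref{def:E}. After $\prg{fly}$, the formula $[\prg{later}]\neg\NMAC$ is thus equivalent to
\[
J\equiv\neg\NMAC\land(t=\eps\to E_{\alo}).
\]
By Lemma~\ref{lem:reach}, $[\prg{fly}]J$ is equivalent to $\Cex$. This proves (a).

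For (b), unfold the loop in~\eqref{eq:later} once. It follows that $E_{\alo}$ holds exactly when there is no NMAC now and some advisory is safeable. The second condition implies the first, because $\prg{fly}$ may take no time. Now apply (a).

For (c), $J$ serves as a loop invariant, since $\Cex$ implies $[\prg{fly}]J$. By (b), $J$ implies the postcondition.
\end{proof}

The follow-up advisories in this proof can be flown without observing the intruder's acceleration. If the system picks $w\vup\ge wv_0+\aup\eps$ in each period, then by~\eqref{eq:init} the constant acceleration $a_o=w(\alo+c)$ complies against every intruder.

\subsection{Comparison with the Earlier Safeable Region}

We restate the region $\Cold$ of~\cite[Section~8]{games} in our notation. Let $W=W(r,u_o)$. For a separation $y$ and a rate profile $k$, let $S(y,k)$ be the conjunction of
\begin{align*}
&\forall t\in W\cap[0,\eps]:\quad y+\int_0^tk(s)\,ds>h_p,\\
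&\exists\nu\ \forall\tau\ge0\text{ with }\eps+\tau\in W:\quad y+\int_0^\eps k(s)\,ds+\int_0^\tau\min\bigl(k(\eps)+\alo s,\nu\bigr)\,ds>h_p .
\end{align*}
Here $\nu$ is the target rate of the follow-up. For an advisory at a constant closure rate, $\Cold$ is the formula $S(-wh,\ell)\lor S(wh,-m)$. Its two parts are the strengthening and the reversal. We use the same formula for general $U_i$.

\begin{proposition}\label{prop:compare}
Under~\eqref{eq:standing} and~\eqref{eq:init}, $\Cold$ implies $\Cex$. The converse fails in general, even for a constant closure rate and $\amax=\alo+c$.
\end{proposition}

\begin{proof}
Suppose $S(y,k)$ holds, where $(\sigma,y,k)$ is $(w,-wh,\ell)$ or $(-w,wh,-m)$. Every compliant flight satisfies $\sigma v(t)\ge k(t)$, and hence $-\sigma h(t)\ge y+\int_0^tk$. The first conjunct of $S$ thus excludes an NMAC up to time $\eps$. Let $(r_1,h_1,v_1)$ be the state at time $\eps$, and let $\tau\in W(r_1,u_o)$. Then $\eps+\tau\in W$ by Lemma~\ref{lem:window}(b), and the second conjunct gives
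\[
\sigma(v_1\tau-h_1)+\tfrac{\alo}2\tau^2\ \ge\ y+\int_0^\eps k(s)\,ds+k(\eps)\tau+\tfrac{\alo}2\tau^2\ >\ h_p .
\]
So $E_{\alo}$ holds at time $\eps$, and Lemma~\ref{lem:reach} yields $\Cex$. Note that one sense $\sigma$ serves for all compliant flights.

For the second claim take, in feet and seconds,
\[
r_p=500,\quad h_p=100,\quad\eps=1,\quad\alo=8,\quad\aup=16,\quad c=3,\quad\amax=11 .
\]
Let the aircraft close head-on at the constant rate $1000$ from range $7000$, with $h=v=0$. Consider the advisory not to descend faster than $1000$\,ft/min, that is, $w=1$ and $\vlo=-50/3$, with $\vup=500/3$. Since $A=14$, every flight complies during the first second. No NMAC occurs in that second, and afterwards $|h_1|\le7$ and the window is $[5.5,6.5]$. For a sense $\sigma$ with $\sigma v_1\ge0$, we have $F_\sigma\ge-7+4\cdot5.5^2=114>h_p$ on the window. Hence $\Cex$ holds.

For either fixed $\sigma$, however, the flight with $v'=-14\sigma$ leads to $F_\sigma(5.5)=-77-7+121=37\le h_p$. No single sense serves for all compliant flights, so $\Cold$ fails.
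\end{proof}

In particular, we recover the final theorem of~\cite{games} for $\eps>0$. Its precondition implies $E_{\alo}$ by Proposition~\ref{prop:compare} and Theorem~\ref{thm:safeable}(b), and hence $E_{\amax-c}$. With the intruder estimate set to $c$, as in their proof, the constant maneuver of Theorem~\ref{thm:infinite} wins their game.

\section{Discussion}\label{sec:discussion}

The region of Theorem~\ref{thm:infinite} does not depend on $\eps$. Faster sensing and repeated reversals therefore rescue no state that a single well-chosen maneuver would lose. Observation does help while a weak advisory is in force, as Proposition~\ref{prop:compare} shows, because the sense of the follow-up can be chosen after the pilot's response is known.

One might expect extreme maneuvers to suffice simply because altitude is monotone in the acceleration. The first example, which adds a cap on the climb rate, shows that this is not enough. Both examples take place along a line, with $r_p=0$, $\eps=1$, initial range $r=30$, and no delay. In both, $t$ denotes total time.

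\begin{example}[Capped climb rate]\label{ex:cap}
Let $c=0$, $\amax=2$, $h_p=10$, $h=110$, and $v=20$, and impose $|v|\le20$. The intruder picks the closure rate in $[3,5]$, so the window is $[6,10]$. Every vertical maneuver has $-h(6)\le10$ and $-h(10)\ge-10$. If the maneuver is fixed in advance, then $|h(t)|\le10$ at some $t\in[6,10]$, and the closure rate $30/t$ defeats it.

Yet the ownship wins by playing $a_o=-2$ for one second and then checking the range. If $r(1)<27$, the aircraft pass before time $10$. The ownship keeps $a_o=-2$ until then, and $-h(t)=-10-(10-t)^2<-10$. If $r(1)=27$, they pass no earlier than time $6.4$. The ownship plays $a_o=2$ for one second and then holds $v=20$, so that $-h(t)=20t-112\ge16$ when they pass.
\end{example}

The second example shows that the horizontal ownship maneuvers of Theorem~\ref{thm:infinite} cannot simply be combined with the arbitrary acceleration bounds of Theorem~\ref{thm:delay}.

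\begin{example}[Horizontal maneuvers against a vertically stronger intruder]\label{ex:strong}
Let $\amax=1$, $c=3$, $h_p=1$, $h=98$, $v=20$, $U_o=\{1,3\}$, and $U_i=[-2,0]$. Against a constant maneuver, the intruder plays $a_i=a_o+2$. This gives $-h(t)=2-(t-10)^2$, which equals $h_p$ at times $9$ and $11$. Each of the two windows, $[10,30]$ and $[6,10]$, contains one of these times. So every constant maneuver loses.

Now let the ownship hold $a_o=1$, which ensures $-h(t)\ge2-(t-10)^2$. At each decision it picks $u_o=3$ if $r\ge30-3t$, and $u_o=1$ otherwise. This keeps $|r-(30-3t)|\le2$. The aircraft can then pass only when $|t-10|\le2/3$, and at those times $-h(t)>h_p$.
\end{example}

The two directions of our theorems carry over to real aircraft differently. The safety guarantees remain true for any intruder whose controls stay within the stated sets, for instance one with a bounded turn rate. The converse statements use the full freedom of the modeled opponent, who sees the ownship's current command and changes horizontal velocity instantly.

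\section{Related Work}\label{sec:related}

Jeannin et al.~\cite{acasx} introduce safe and safeable regions for ACAS~X against an intruder in straight flight. Cleaveland, Mitsch, and Platzer~\cite{games} extend them to hybrid games, and theirs is the closest work to ours. We take from these papers the relative coordinates, the format of advisories, and the nominal trajectories. We take from~\cite{games} the compensation of the intruder's acceleration by $c$. Julian et al.~\cite{julian} and Teuber et al.~\cite{teuber} use regions of this kind as specifications for neural networks. In that use, exactness would mean that every violation of the specification leads to a forced collision in the model.

Kouskoulas et al.~\cite{kouskoulas} verify a safety predicate for given sequences of nondeterministic vertical maneuvers, which they compose with a separate horizontal analysis. Our conflict windows and the sufficiency halves of our theorems follow the same separation. Their predicate evaluates maneuvers that are specified beforehand, whereas our necessity results cover all feedback strategies of the ownship.

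Kabra et al.~\cite{cesar} characterize optimal control envelopes in \dGL{} by a largest controllable invariant and its one-period preconditions. They approximate the invariant by fallbacks that repeat one action forever, and they establish optimality through the opponent's game. Later work synthesizes envelopes for hybrid games in general~\cite{envelopes}. Theorem~\ref{thm:safeable} follows this scheme. Our contribution is the proof that one-action fallbacks are optimal in the games above.

Hafner and Del Vecchio~\cite{hafner} and Ghaemi and Del Vecchio~\cite{ghaemi} show that two extremal inputs decide safety for classes of order preserving systems. The former treat agents that advance along given paths, and the latter characterize avoidance by open-loop inputs. In our setting, Example~\ref{ex:cap} shows that feedback can do strictly better than open-loop inputs despite monotonicity. This is why Lemma~\ref{lem:aim} relies on the quadratic form of the trajectories.

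Two ingredients of the intruder's strategy are classical. The contraction in Lemma~\ref{lem:window}(c) is the idea behind parallel pursuit in games with simple motion~\cite{pshenichnyi}. The first case in the proof of Theorem~\ref{thm:delay} is a zero-effort miss argument for a fixed arrival time, as in Gutman and Leitmann~\cite{gutman}. Lemma~\ref{lem:aim} handles the situation that neither covers, in which the threats to climbing and descending occur at different times.

Hamilton--Jacobi methods~\cite{mitchell} compute winning regions numerically for fixed parameters and much more general dynamics. Bui et al.~\cite{bui} split a three-dimensional reach-avoid game into horizontal and vertical games and give sufficient conditions for capture in both at the same time. Our dynamics are simpler, and the resulting regions are symbolic and exact.

\section{Conclusion and Future Work}

We determined exact regions for three ACAS~X games in which the intruder maneuvers vertically and horizontally at once. Without delay and against a vertically weaker intruder, they allow horizontal ownship maneuvers and identify all advisories that are safeable under compliance. For a vertically maneuvering ownship, the infinite-time region also covers pilot delay and arbitrary acceleration bounds. The exact regions for capped climb rates, and for horizontal ownship maneuvers against a vertically stronger intruder, remain open. Examples~\ref{ex:cap} and~\ref{ex:strong} show that constant maneuvers do not describe them. Other natural next steps are to include delay in the safeable game and to mechanize the proofs in KeYmaera~X.

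\end{document}
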